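# Oracle-Efficient Replicable Learning with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether replicable learning reduces efficiently to ordinary empirical risk minimization (ERM) without a loss in sample complexity. Bun et al. (2023) showed that a finite class $\mathcal H$ can be learned $\rho$-replicably to excess error $\alpha$ from roughly $\log^2|\mathcal H|/(\alpha\rho)^2$ examples, using an algorithm that enumerates the class. We attain this bound in polynomial time with an ERM oracle, up to a factor $\mathrm{polylog}(m)$, whenever the hypotheses are distinguished by their labels on $m$ known points. A lower bound matches up to the same factor.

Our main tool is a polynomial-time correlated sampler for product distributions whose disagreement probability is controlled by the Hellinger distance. It also yields a polynomial-time replicable mean estimator with the optimal $O(d^2/(\alpha\rho)^2)$ samples in dimension $d$, which Hopkins et al. (2024) left open. Finally, we extend the learner to arbitrary VC classes when the two runs share unlabeled data.

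## 1 Introduction

A learning algorithm is *replicable* if two runs with the same random seed, on independent samples, are likely to return exactly the same hypothesis (Impagliazzo et al., 2022). A second party can then check a published result on fresh data by testing for equality. The statistical price of this guarantee is fairly well understood. In agnostic learning of a finite class $\mathcal H$, the worst-case dependence on the class grows from $\log|\mathcal H|$ to $\log^2|\mathcal H|$ (Bun et al., 2023).

The computational price is much less clear. Learners that attain the quadratic bound make a coordinated random choice among exponentially many candidates, and take exponential time to do so. Agnostic learning is often hard even without replicability, so we grant the learner an ERM oracle and ask about the remaining cost:

> *Can a polynomial-time learner with an ERM oracle attain the optimal sample complexity of replicable agnostic learning?*

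There are two obstacles. First, an oracle reveals one minimizer at a time, and minimizers change from sample to sample. Second, a difficulty remains even when ERM is trivial. Learning all labelings of $d$ points amounts to deciding the biases of $d$ coins. Treating the coins separately takes about $d^3$ examples, while the optimum is $d^2$. Hopkins et al. (2024) traced the corresponding gap for coin problems and mean estimation to the lack of efficiently computable tilings of $\mathbb R^d$ with small surface area, and left it open.

We overcome both obstacles for classes with a small *separator*, a set of points on which no two hypotheses have the same labels (Goldman et al., 1993). This is the standard structural assumption in oracle-efficient online and private learning (Syrgkanis et al., 2016; Dudík et al., 2017; Neel et al., 2019). Conjunctions, disjunctions, parities and decision lists have separators of polynomial size, as does every class on a domain of polynomial size.

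The rest of this section outlines the results. Appendix A discusses earlier work and the origins of the techniques.

### 1.1 Replicable Learning from an ERM Oracle

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$. For a distribution $\mathcal D$ on labeled examples, write $\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. An algorithm $\mathcal A$ with seed $r$ is *$\rho$-replicable* if, for every $\mathcal D$,
$$\Pr_{S,S'\sim\mathcal D^n,\ r}\big[\mathcal A(S;r)\ne\mathcal A(S';r)\big]\le\rho .$$
It is *$(\alpha,\beta)$-accurate* on $\mathcal D$ if its output has error at most $\inf_{h\in\mathcal H}\mathrm{err}(h)+\alpha$ with probability at least $1-\beta$. Throughout, $\alpha,\beta,\rho\in(0,1)$. Our main result, stated formally in Theorems 4.1 and 5.1, is the following.

**Informal Theorem 1.1.** *A class with a separator of size $m$ has a proper, $\rho$-replicable, $(\alpha,\beta)$-accurate learner that runs in polynomial time with an ERM oracle and uses*
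$$O\left(\frac{\log^2|\mathcal H|}{\alpha^2\rho^2}\,\mathrm{polylog}(m)+\frac{\log(1/\beta)}{\alpha^2}\right)$$
*examples. For some classes with $m=\log_2|\mathcal H|$, every replicable learner needs $\Omega(\log^2|\mathcal H|/(\alpha\rho)^2)$ examples.*

The proof has one part for each obstacle.

**Locating a Good Hypothesis.** Weighted copies of the separator points let the oracle optimize the empirical loss plus any linear function of the $m$ labels. The simplest use of this is to add Gaussian noise once. Stabilizing all $m$ labels by a union bound then calls for noise of scale $m\sqrt n/\rho$, which leads to a sample size of order $m^3\log|\mathcal H|/(\alpha\rho)^2$.

We use the *average* label vector of the perturbed minimizer. Its Euclidean fluctuation across samples does not depend on $m$. An average is not a hypothesis, so we feed a noisy copy of it back into the objective as a reward for agreeing with it. With a suitable schedule of noise levels, $O(\log^2m)$ such steps concentrate the average on one good hypothesis. The learner thus reduces to a few draws from $m$-dimensional Gaussians whose means are nearly the same in both runs.

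**Agreeing on a Gaussian.** The two runs must make identical draws. Coupling each coordinate separately gives a failure probability proportional to the $\ell_1$ distance between the means, and we can afford only the $\ell_2$ distance. The formal version of the next statement is Corollary 2.3.

**Informal Theorem 1.2.** *Two parties who hold $x,x'\in\mathbb R^m$ and share a seed can sample from $N(x,\mathrm{Id})$ and $N(x',\mathrm{Id})$ in polynomial time, without communicating, so that the samples differ with probability $O(\|x-x'\|_2)$. Both guarantees hold up to any inverse-polynomial additive error.*

The sampler merges coordinates along a binary tree and keeps a short weighted list of candidates at each node. The lists are thinned by a smooth random rule that increases the squared Hellinger distance by a factor of only $1+O(1/\log^2m)$. The tree has logarithmic depth, so the total increase is bounded.

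### 1.2 Extensions and Additional Applications

**Shared Unlabeled Data (Section 4.2).** The algorithm works with any shared list of points in place of a separator. A random list gives a learner for every class of finite VC dimension.

**Mean Estimation (Section 4.3).** For distributions on $\mathbb R^d$ with bounded covariance, Hopkins et al. (2024) obtained the optimal quadratic dependence on $d$ in exponential time, and a nearly cubic dependence in polynomial time. Our sampler gives the quadratic dependence in polynomial time.

*Table 1: Sample sizes at constant confidence. All upper bounds are attained in polynomial time.*

| Problem | Samples | ERM oracle | Section |
|---|---|---|---|
| Class with a separator of size $m$ | $\log^2\lvert\mathcal H\rvert\,\mathrm{polylog}(m)/(\alpha\rho)^2$ | yes | 4.1 |
| VC dimension $d$, shared unlabeled data | $d^2\,\mathrm{polylog}(d/\alpha)/(\alpha\rho)^2$ | yes | 4.2 |
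| Mean estimation in $\mathbb R^d$ | $O(d^2/(\alpha\rho)^2)$ | no | 4.3 |
| All labelings of $d$ points, any algorithm | $\Omega(d^2/(\alpha\rho)^2)$ | n/a | 5 |

We work in the real-arithmetic model, where standard numerical functions and draws from standard distributions take unit time. Seeds have polynomial length. The norm $\|\cdot\|$ is Euclidean.

## 2 Correlated Sampling in Polynomial Time

For distributions $P,P'$, let $\mathrm{Hel}^2(P,P')=\frac12\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. We first describe how to thin a single weight, and then apply the rule throughout a tree.

### 2.1 Smooth Thinning

Fix $\ell\ge8$ and put $K=e^{2\ell}$. Define
$$\theta(y)=\sqrt{2/\ell}\,\sin\big(\pi(y+2\ell)/\ell\big)\quad\text{for }y\in[-2\ell,-\ell],$$
and $\theta(y)=0$ elsewhere. Then $\theta\ge0$, $\int\theta^2=1$ and $\int(\theta')^2=\pi^2/\ell^2$. Let $\psi(x)=x\,\theta(\ln x)^2$, with $\psi(0)=0$. For a weight $a\ge0$ and $\omega\in(0,1)$, the *thinned weight* is
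$$T(a,\omega)=\sum_{k\ge0}\psi\Big(\frac a{\omega+k}\Big).$$
Term $k$ vanishes unless $\omega+k<Ka$, so the sum takes time $O(1+Ka)$ to evaluate.

**Lemma 2.1 (Thinning).** *For uniform $\omega$ and all $a,a'\ge0$:*

1. $\mathbb E\,T(a,\omega)=a$;
2. $\Pr[T(a,\omega)>0]\le Ka$;
3. $\mathrm{Var}\,T(a,\omega)\le4e^{-\ell}a$;
4. $\mathbb E\big(\sqrt{T(a,\omega)}-\sqrt{T(a',\omega)}\big)^2\le(1+4\pi^2/\ell^2)(\sqrt a-\sqrt{a'})^2$.

*Proof.* For $a>0$, the substitution $y=\ln(a/u)$ gives $\mathbb E\,T=\int_0^\infty\psi(a/u)\,du=a\int\theta^2=a$. Part 2 holds because $T>0$ requires $\omega<Ka$.

For part 3, $T$ is a Riemann sum with unit spacing for this integral. Hence $|T-a|$ is at most the total variation of $\psi$, which is at most
$$\int e^y(\theta^2+2|\theta\theta'|)\,dy\le e^{-\ell}(1+2\pi/\ell)\le2e^{-\ell}.$$
Multiplying by $\mathbb E|T-a|\le2a$ gives the claim.

Part 4 follows from part 1 if either weight is zero. Otherwise let $\delta=\ln(a'/a)$. By the triangle inequality in $\ell_2$, the left side is at most
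$$\int_0^\infty\Big(\sqrt{\psi(a/u)}-\sqrt{\psi(a'/u)}\Big)^2du=a+a'-2\sqrt{aa'}\int\theta(y)\theta(y+\delta)\,dy .$$
This equals
$$(\sqrt a-\sqrt{a'})^2+\sqrt{aa'}\int\big(\theta(y+\delta)-\theta(y)\big)^2dy .$$
The last integral is at most $\delta^2\pi^2/\ell^2$. Finally, $(\sqrt a-\sqrt{a'})^2=4\sqrt{aa'}\sinh^2(\delta/4)\ge\sqrt{aa'}\,\delta^2/4$. ∎

### 2.2 Product Distributions

The input is a list $P=(P_1,\dots,P_m)$ of distributions on $\mathbb Z$, each with at most $b$ atoms, and a tolerance $\zeta\in(0,1)$. Set
$$\ell=\max\Big\{8\sqrt{\log_2(2m)},\ \ln\frac{800m}{\zeta^2}\Big\},\qquad K_0=\max\{K,b\},\qquad N_0=\Big\lceil\frac{2000K_0^2}{\zeta^3}\Big\rceil .$$

**Construction of the seed:** Fix a binary tree with leaves $1,\dots,m$ and depth at most $\log_2(2m)$. Each internal node $v$ has a hash function
$$\omega_v(z)=\Big(\xi_{v,0}+\sum_i\xi_{v,i}z_i\Big)\bmod1$$
on integer vectors indexed by the leaves below $v$. The coefficients are independent and uniform on $[0,1)$. For $z\ne z'$, the difference $\omega_v(z)-\omega_v(z')$ is uniform modulo 1 and does not involve $\xi_{v,0}$. So the hash values are uniform and pairwise independent. The seed also contains one more such function $\omega_*$ on $\mathbb Z^m$, and independent standard exponential variables $E_0,\dots,E_{N_0-1}$.

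> **Algorithm 1: Tree Sampler**
>
> 1. At each leaf $i$, set $q_i=P_i$.
> 2. Going up the tree, at a node $v$ with children $v_1,v_2$, set
> $$q_v(z_1,z_2)=T\big(q_{v_1}(z_1)\,q_{v_2}(z_2),\ \omega_v(z_1,z_2)\big),$$
> and store only the nonzero entries.
> 3. Let $q$ be the function at the root. Return the $z$ in its support that minimizes $E_{\lfloor N_0\omega_*(z)\rfloor}/q(z)$.
>
> Return $0$ if the support is empty or the time budget set below is exceeded.

**Theorem 2.2.** *Algorithm 1 runs in time $\mathrm{poly}(m,b,1/\zeta)$. Its output law is within total variation distance $\zeta$ of $P_1\otimes\dots\otimes P_m$. On two inputs $P,P'$ with the same seed, its outputs differ with probability at most*
$$4\Big(\sum_i\mathrm{Hel}^2(P_i,P_i')\Big)^{1/2}+\zeta .$$

*Proof.* The two children of a node use independent randomness. By induction and Lemma 2.1(1), $\mathbb E\,q_v$ is the product of the distributions below $v$. In particular, the mass $Z_v=\sum_zq_v(z)$ has mean 1.

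*Time.* By Lemma 2.1(2), each list has expected length at most $K_0$. The expected work at a node is therefore $O(mK_0^2)$. We set the budget to $10/\zeta$ times the resulting bound on the total expected work, so it is exceeded with probability at most $\zeta/10$. The random variables below refer to the process without a budget.

*Mass.* Pairwise independence and Lemma 2.1(3) give
$$\mathbb EZ_v^2\le\mathbb EZ_{v_1}^2\,\mathbb EZ_{v_2}^2+4e^{-\ell}\le(1+4e^{-\ell})\,\mathbb EZ_{v_1}^2\,\mathbb EZ_{v_2}^2 .$$
The mass $Z$ at the root thus satisfies $\mathbb EZ^2\le(1+4e^{-\ell})^m\le1+\zeta^2/100$. Hence $\mathbb E|Z-1|\le\zeta/10$.

*Distance.* Use primes for the run on $P'$, and let
$$\epsilon_v=\tfrac12\,\mathbb E\sum_z\Big(\sqrt{q_v(z)}-\sqrt{q_v'(z)}\Big)^2=1-\mathbb E\sum_z\sqrt{q_v(z)q_v'(z)} .$$
Before thinning at $v$, the corresponding quantity is $1-(1-\epsilon_{v_1})(1-\epsilon_{v_2})$, by independence of the children. Lemma 2.1(4) then gives
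$$\epsilon_v\le(1+4\pi^2/\ell^2)(\epsilon_{v_1}+\epsilon_{v_2}).$$
Along a path to the root, these factors multiply to at most $e^{4\pi^2/64}<2$. By Cauchy–Schwarz,
$$\mathbb E\|q-q'\|_1\le2\sqrt{2\epsilon_{\mathrm{root}}}\le4\Big(\sum_i\mathrm{Hel}^2(P_i,P_i')\Big)^{1/2}. \tag{1}$$

*The final choice.* Each root list has length at most $10K_0/\zeta$, except with probability $\zeta/10$. If both do, their union is hashed without collisions, except with probability $\zeta/10$. Including the two time budgets, we may therefore assume, at a cost of $\zeta/2$, that both runs finish and that each $z$ has its own independent exponential variable.

Under this assumption, the output has law $q/Z$ given $q$. This law is at $\ell_1$ distance $|Z-1|$ from $q$, and the same holds for the default output when $Z=0$. Since $\mathbb Eq=\bigotimes_iP_i$, the claim about the output law follows.

Both runs select a given $z$ in their common support with probability
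$$\Big(\sum_y\max\Big\{\frac{q(y)}{q(z)},\frac{q'(y)}{q'(z)}\Big\}\Big)^{-1}\ge\frac{\min\{q(z),q'(z)\}}{\sum_y\max\{q(y),q'(y)\}} .$$
Summing over $z$ bounds the probability of disagreement by $\min\{1,\|q-q'\|_1/Z\}$, read as 1 if $Z=0$. This is at most $\|q-q'\|_1+|Z-1|$. Taking expectations and using (1) completes the proof. ∎

Discretizing each coordinate gives the form that we need. The proof is in Appendix B.

**Corollary 2.3.** *There is a $\mathrm{poly}(m,1/\zeta)$-time procedure $\mathrm{Gauss}_\zeta$ such that, for all $x,x'\in\mathbb R^m$, the law of $\mathrm{Gauss}_\zeta(x)$ is within total variation distance $\zeta$ of $N(x,\mathrm{Id})$, and under a common seed*
$$\Pr[\mathrm{Gauss}_\zeta(x)\ne\mathrm{Gauss}_\zeta(x')]\le2\|x-x'\|+\zeta .$$

## 3 Replicable Selection with an ERM Oracle

In this section we show how to replicably choose a labeling of a fixed list of points that extends to a nearly optimal hypothesis.

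**Definition 3.1 (ERM Oracle).** An *ERM oracle* is a deterministic procedure that takes labeled examples with nonnegative weights and returns a hypothesis in $\mathcal H$ whose mistakes have minimum total weight. Calling the oracle, and evaluating a returned hypothesis at a point, each take unit time.

Fix any list $U=(u_1,\dots,u_m)$ of points. Let $\mathcal V=\{h(U):h\in\mathcal H\}\subseteq\{\pm1\}^m$ be its set of labelings, and let $s=\max\{1,\ln|\mathcal V|\}$, so that $s\le m$. For a sample $S$ of size $n$ and $p\in\mathcal V$, let $L_S(p)$ be the fewest mistakes on $S$ made by a hypothesis with $h(U)=p$. Define
$$\Delta_S(p)=L_S(p)-\min_{p'\in\mathcal V}L_S(p'),\qquad M_S(w)=\max_{p\in\mathcal V}\big[\langle w,p\rangle-L_S(p)\big].$$

We call the maximizer $p_S(w)$ the *leader* at $w$. It is unique for almost every $w\in\mathbb R^m$. One oracle call computes it: give weight 1 to each example of $S$, and add each $(u_k,\mathrm{sign}\,w_k)$ with weight $2|w_k|$. This is the synthetic-data implementation of linear perturbations of Syrgkanis et al. (2016) and Dudík et al. (2017).

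Below, $g$ and $z$ denote standard Gaussian vectors. The *mean leader* is
$$\bar p_S(w,\sigma)=\mathbb E_g\,p_S(w+\sigma g).$$
For a parameter $B>0$, our basic operation is
$$\mathrm{Release}(w,\sigma)=\bar p_S(w,\sigma)+(B/\sigma)\,z,$$
with fresh noise $z$ in each call. We treat this operation as exact in Section 3.1 and implement it in Section 3.2. Set
$$I=\lceil\log_2(1000m^2)\rceil,\quad J=8I,\quad R=I(J+1),\quad\tau=12RB,\quad\nu_i=\sqrt m/2^i .$$

> **Algorithm 2: Localize**
>
> Draw $c\sim N(0,\nu_0^2\,\mathrm{Id})$. For each phase $i=0,\dots,I-1$:
>
> 1. Set $w=(\tau/\nu_i^2)\,c$.
> 2. For $0\le j\le J$, set $\sigma_j=2^{(j-J)/2}\cdot2B/\nu_i$ and $a_j=\sigma_j^2/B$.
> 3. Set $b_0=\mathrm{Release}(w,\sigma_0)$.
> 4. For $j=1,\dots,J$, set $b_j=\mathrm{Release}(w+a_jb_{j-1},\sigma_j)$.
> 5. Set $c=b_J$.
>
> Return the vector of signs of $c$.

The algorithm makes $R$ releases. Each phase begins with so little smoothing that the mean leader is nearly a single labeling. The smoothing then grows, which makes the releases more precise, while the growing reward $a_j$ keeps the leader in place.

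### 3.1 Accuracy Analysis

Fix $S$ and drop it from the notation. Since $B/\sigma_J=\nu_{i+1}$, the center after $i$ phases has the form $c=\mu^{(i)}+\nu_iz$, where $z$ is independent of $\mu^{(i)}$ and $\mu^{(0)}=0$. We track the potential
$$Q_i=\min_{p\in\mathcal V}\Big[\Delta(p)+\frac{\tau}{2\nu_i^2}\|p-\mu^{(i)}\|^2\Big].$$
The coefficient of the distance quadruples in each phase. We will show that the potential nevertheless grows slowly.

Fix a phase $i$ and condition on $\mu=\mu^{(i)}$. Abbreviate
$$Q=Q_i,\qquad\nu=\nu_i,\qquad A=\tau/\nu^2,\qquad\kappa=\tau/\nu,\qquad W=Q+4\tau s .$$
Thus $w=A\mu+\kappa z$ and $\kappa^2/A=\tau$. All labelings have the same norm, so a reward $a\langle x,p\rangle$ is equivalent to a penalty $\frac a2\|p-x\|^2$. We use this repeatedly.

The first lemma says that, once $w$ contains noise of scale $\kappa$, a little more noise has a small effect.

**Lemma 3.2.** *For every $\sigma>0$,*
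$$\mathbb E\max_{p\in\mathcal V}\Big[\sigma\langle g,p-\mu\rangle-\frac A2\|p-\mu\|^2\Big]\le\frac{\sigma^2s}A. \tag{2}$$
*Moreover, for $0\le t\le3\kappa^2$,*
$$\Gamma(t):=\mathbb E_{z,g}\big[M(w+\sqrt t\,g)-M(w)\big]\le\frac{tW}{2\kappa^2}. \tag{3}$$

*Proof.* Let $X_p$ be the bracket in (2) and let $\eta=A/\sigma^2$. Then $\mathbb Ee^{\eta X_p}=1$, so Jensen's inequality gives $\mathbb E\max_pX_p\le\eta^{-1}\ln|\mathcal V|$.

For (3), let
$$\Psi(\sigma)=\mathbb E\max_p\Big[-\Delta(p)-\frac A2\|p-\mu\|^2+\sigma\langle g,p-\mu\rangle\Big].$$
This differs from $\mathbb E\,M(A\mu+\sigma g)$ by a constant independent of $\sigma$. Hence $\Gamma(t)=\Psi(\sqrt{\kappa^2+t})-\Psi(\kappa)$. The function $\Psi$ is convex and even, so $\Psi(\kappa)\ge\Psi(0)=-Q$. By (2), $\Psi(2\kappa)\le4\tau s$. Convexity on $[\kappa,2\kappa]$ now gives
$$\Gamma(t)\le\frac{\sqrt{\kappa^2+t}-\kappa}{\kappa}\big(\Psi(2\kappa)-\Psi(\kappa)\big)\le\frac{tW}{2\kappa^2}.\qquad∎$$

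Next we follow the releases within the phase. Let
$$D(p)=M(w)-\langle w,p\rangle+L(p)\ge0$$
be the amount by which $p$ trails the leader at $w$. Let $\mu_j$ be the mean leader used in $b_j$, and define
$$F_j=\min_{p\in\mathcal V}\Big[\frac{D(p)}{2a_j}+\frac12\|p-\mu_j\|^2\Big].$$

**Lemma 3.3.** $\mathbb EF_J\le3(J+1)BW/\kappa^2$.

*Proof.* We use two inequalities. First, by the definition of $M$, every $u\in\mathbb R^m$ and $p\in\mathcal V$ satisfy
$$\langle u,p\rangle\le\tfrac12\big[M(w+2u)-M(w)\big]+\tfrac12D(p). \tag{4}$$
Second, let $\hat p$ be the perturbed leader whose average over $g$ is $\mu_j$. A minimum is at most an average, and the mean minimizes expected squared distance. So, for every $x$ that does not depend on $g$,
$$F_j\le\mathbb E_g\Big[\frac{D(\hat p)}{2a_j}+\frac12\|\hat p-x\|^2\Big]. \tag{5}$$
Also, $12\sigma_j^2\le3\kappa^2$ because $\tau\ge4B$, so (3) applies wherever we use it.

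*Steps $j\ge1$.* Here $\hat p$ is the leader at $w+a_j\mu_{j-1}+u$, where
$$u=a_j(b_{j-1}-\mu_{j-1})+\sigma_jg .$$
Since $a_jB/\sigma_{j-1}=\sqrt2\,\sigma_j$, the vector $u$ has law $N(0,3\sigma_j^2\,\mathrm{Id})$. It is independent of $(w,\mu_{j-1})$. Let $p^\circ$ attain $F_{j-1}$. The optimality of $\hat p$ and the identity $a_j=2a_{j-1}$ give
$$D(\hat p)+\frac{a_j}2\|\hat p-\mu_{j-1}\|^2\le a_jF_{j-1}+\langle u,\hat p-p^\circ\rangle .$$
We have $\mathbb E\langle u,p^\circ\rangle=0$. Apply (4) to $\langle u,\hat p\rangle$, move $D(\hat p)/2$ to the left, and divide by $a_j$. By (5) with $x=\mu_{j-1}$, and then (3),
$$\mathbb EF_j\le\mathbb EF_{j-1}+\frac{\Gamma(12\sigma_j^2)}{2a_j}\le\mathbb EF_{j-1}+\frac{3BW}{\kappa^2}.$$

*Step $j=0$.* Now $\hat p$ is the leader at $w+u$, where $u=\sigma_0g$. Let $p^\circ$ be the leader at $w$. Then $D(\hat p)\le\langle u,\hat p-p^\circ\rangle$, and (4) yields $\mathbb ED(\hat p)\le\Gamma(4\sigma_0^2)$. Hence
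$$\mathbb E\,\frac{D(\hat p)}{2a_0}\le\frac{BW}{\kappa^2}.$$

We bound $\|\hat p-p^\circ\|$ one coordinate at a time, as in the stability lemma of Dudík et al. (2017). A coordinate that is constant on $\mathcal V$ contributes nothing. For any other coordinate $k$, the leader's entry is the sign of $w_k-\vartheta(w_{-k})$, where
$$2\vartheta(w_{-k})=\max_{p:\,p_k=-1}\big[\langle w_{-k},p_{-k}\rangle-L(p)\big]-\max_{p:\,p_k=1}\big[\langle w_{-k},p_{-k}\rangle-L(p)\big].$$
The function $\vartheta$ is 1-Lipschitz in $\ell_1$. So $\hat p_k\ne p_k^\circ$ requires $|w_k-\vartheta(w_{-k})|\le\|u\|_1$. Given $u$ and $w_{-k}$, the density of $w_k$ is at most $1/(\kappa\sqrt{2\pi})$, and therefore this event has probability at most $m\sigma_0/\kappa$. It follows that
$$\tfrac12\,\mathbb E\|\hat p-p^\circ\|^2\le\frac{2m^2\sigma_0}\kappa=\frac{4m^2B}{16^I\,\tau}\le\frac{8B\nu^2}\tau\le\frac{2BW}{\kappa^2}.$$
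Here we used $\nu^2\ge m/4^I$, $m\le4^I$ and $W\ge4\tau$. Taking $x=p^\circ$ in (5) gives $\mathbb EF_0\le3BW/\kappa^2$. Summing over the steps proves the lemma. ∎

**Lemma 3.4.** $\mathbb E[Q_{i+1}\mid\mu^{(i)}]\le(1+1/I)\,Q_i+5\tau s$.

*Proof.* Let $p^\dagger$ attain $F_J$, and let $p^*$ attain $Q$. Expanding $D(p^\dagger)\ge D(p^\dagger)-D(p^*)$ with $w=A\mu+\kappa z$ gives
$$\Delta(p^\dagger)\le Q+D(p^\dagger)+\Big[\kappa\langle z,p^\dagger-\mu\rangle-\frac A2\|p^\dagger-\mu\|^2\Big]-\kappa\langle z,p^*-\mu\rangle .$$
By (2), the bracket has expectation at most $\tau s$. The last term has mean zero.

Since $\mu^{(i+1)}=\mu_J$, we have $Q_{i+1}\le\Delta(p^\dagger)+2A\|p^\dagger-\mu_J\|^2$. Since $a_J=4B/\nu^2\le2A$, we also have
$$D(p^\dagger)+2A\|p^\dagger-\mu_J\|^2\le4AF_J .$$
Combining these bounds with Lemma 3.3 gives
$$\mathbb EQ_{i+1}\le Q+\tau s+\frac{12(J+1)B}\tau\,W=Q+\tau s+\frac{Q+4\tau s}I.\qquad∎$$

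**Lemma 3.5 (Accuracy).** *For every $S$, with probability at least $3/4$, Algorithm 2 returns a labeling $p\in\mathcal V$ with $\Delta_S(p)\le120I\tau s$.*

*Proof.* We have $Q_0=\tau/2$, so Lemma 3.4 gives $\mathbb EQ_I\le e(\tau/2+5I\tau s)\le15I\tau s$. Write the final center as $c=\mu^{(I)}+\nu_Iz$. By Markov's inequality, with probability at least $3/4$, both $Q_I\le120I\tau s$ and $\|z\|^2\le8m$.

On this event, the labeling $p$ attaining $Q_I$ has $\Delta(p)\le120I\tau s$. By the choice of $I$,
$$\|p-\mu^{(I)}\|^2\le\frac{240Im^2}{4^I}<\frac14,\qquad\|\nu_Iz\|^2\le\frac{8m^2}{4^I}<\frac14 .$$
Thus $\|c-p\|<1$, and the vector of signs of $c$ is $p$. ∎

### 3.2 Replicability and Oracle Efficiency

The noise level $B/\sigma$ in a release is chosen to match the following bound, which does not involve $m$ or $\mathcal H$.

**Lemma 3.6 (Stability of the Mean Leader).** *Let $S\sim\mathcal D^n$ and $\bar p_{\mathcal D}=\mathbb E_S\,\bar p_S$. For all fixed $w$ and $\sigma>0$,*
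$$\mathbb E_S\|\bar p_S(w,\sigma)-\bar p_{\mathcal D}(w,\sigma)\|^2\le\frac n{4\sigma^2}.$$

*Proof.* The function $M_S$ is Lipschitz, with gradient $p_S$ almost everywhere. Gaussian integration by parts gives
$$\bar p_S(w,\sigma)=\sigma^{-1}\,\mathbb E_g[g\,M_S(w+\sigma g)].$$
The coordinates of $g$ are orthonormal in $L^2$. By Bessel's inequality, the quantity in the lemma is therefore at most $\sigma^{-2}\,\mathbb E_g\mathrm{Var}_S\,M_S(w+\sigma g)$. Replacing one example changes $M_S$ by at most 1 at every point. By the bounded-differences form of the Efron–Stein inequality (see Boucheron et al., 2013), each variance is at most $n/4$. ∎

**Implementation of a release:** Set
$$B=32R\sqrt n/\rho,\qquad\zeta=\rho/(100R),\qquad N=\lceil4^I/\zeta^2\rceil .$$
Let $\tilde p$ be the average of $N$ independent perturbed leaders $p_S(w+\sigma g)$. Return $(B/\sigma)\,\mathrm{Gauss}_\zeta(\sigma\tilde p/B)$. Each release uses its own part of the seed. Since $B/\sigma\ge\nu_I$ in every call,
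$$\frac\sigma B\,\mathbb E\|\tilde p-\bar p_S(w,\sigma)\|\le\frac{\sqrt{m/N}}{\nu_I}\le\zeta. \tag{6}$$

> **Algorithm 3: Replicable Selection**
>
> Run up to $\lceil\log_2(4/\rho)\rceil$ trials, on the same sample and with independent seeds. In each trial:
>
> 1. Obtain a candidate $p$ from Algorithm 2, using implemented releases.
> 2. Draw a threshold $t$ uniformly from $[\alpha n/4,\alpha n/2]$.
> 3. If $p\in\mathcal V$ and $\Delta_S(p)\le t$, accept and return $p$.
>
> If no trial accepts, return $p_S(0)$.

The test in step 3 takes two oracle calls. One is on $S$ alone. The other adds each $(u_k,p_k)$ with weight $n+1$, which forces the labeling $p$ whenever $p\in\mathcal V$.

**Theorem 3.7.** *There is an absolute constant $C$ such that, if*
$$n\ge\frac{C\,s^2\log^{10}(2m)}{\alpha^2\rho^2},$$
*then Algorithm 3 is $\rho$-replicable. It runs in time $\mathrm{poly}(m,n)$ with an ERM oracle, and always returns $p\in\mathcal V$ with $\Delta_S(p)\le\alpha n/2$.*

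*Proof.* The last sentence holds by construction. For replicability, note that
$$120I\tau s=O(I^5s\sqrt n/\rho).$$
For large $C$, this is at most $\alpha n/4$, and also $4/(\alpha\sqrt n)\le\rho/32$.

*Each trial is likely to accept.* Fix $S$. By (6) and Corollary 2.3, an implemented release is within total variation distance $2\zeta$ of an exact one, given any history. By Lemma 3.5, a trial accepts with probability at least $3/4-2R\zeta\ge1/2$.

*Each trial is likely to match a reference.* Define a *reference trial* that uses the same seed, with $\bar p_{\mathcal D}$ in place of $\tilde p$ and $\mathbb E_S\Delta_S$ in place of $\Delta_S$. It depends on $\mathcal D$ and the seed, but not on $S$.

Consider one release. Its arguments $(w,\sigma)$ in the reference trial are independent of $S$ and of the randomness of that release. If the actual trial has agreed with the reference so far, it uses the same arguments. By Corollary 2.3, Lemma 3.6 and (6), the first disagreement occurs at this release with probability at most
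$$2\Big(\frac{\sqrt n}{2B}+\zeta\Big)+\zeta .$$

The reference candidate $p$ is also independent of $S$. If $p\in\mathcal V$, then $\mathrm{Var}_S\,\Delta_S(p)\le n$ by Efron–Stein. The threshold therefore separates $\Delta_S(p)$ from its mean with probability at most $4/(\alpha\sqrt n)$. Altogether, the actual and reference trials differ in their candidate or their decision with probability at most
$$\frac{R\sqrt n}B+3R\zeta+\frac4{\alpha\sqrt n}\le\frac\rho{10}.$$

*Combining the trials.* Let the reference output be the first candidate accepted by a reference trial, if there is one. The actual output can differ from it only if all actual trials reject, or if some executed trial differs from its reference. The first event has probability at most $\rho/4$. Given $S$, the trials are independent, and trial $k$ is executed with probability at most $2^{1-k}$. So the second event has probability at most $\sum_{k\ge1}2^{1-k}\rho/10=\rho/5$.

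Two runs with the same seed have the same reference output. They therefore disagree with probability at most $2(\rho/4+\rho/5)<\rho$. ∎

## 4 Applications

### 4.1 Classes with Separators

A list $U$ is a *separator* for $\mathcal H$ if the map $h\mapsto h(U)$ is injective.

**Theorem 4.1.** *Let $\mathcal H$ have at least two elements and a known separator of size $m$. There is a proper $\rho$-replicable learner that is $(\alpha,\beta)$-accurate on every distribution, uses*
$$n=O\left(\frac{\log^2|\mathcal H|\,\log^{10}(2m)}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\right)$$
*examples, and runs in time $\mathrm{poly}(m,n)$ with an ERM oracle.*

*Proof.* Run Algorithm 3 to obtain $p$, and return the oracle's answer on the examples $(u_k,p_k)$ alone, with unit weights. The output is a function of $p$, so it is $\rho$-replicable by Theorem 3.7. It is the unique hypothesis with labeling $p$, so its empirical error rate is within $\alpha/2$ of the minimum. By Hoeffding's inequality, if $n\ge8\ln(2|\mathcal H|/\beta)/\alpha^2$, then with probability at least $1-\beta$ all empirical error rates are within $\alpha/4$ of their means. ∎

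When weighted ERM can be solved in polynomial time, so can the whole learning problem. Examples are unions of $k$ intervals in $\{1,\dots,m\}$, by dynamic programming, and monotone classifiers on an $m$-element partial order, by minimum cut.

### 4.2 VC Classes with Shared Unlabeled Data

Suppose that the seed includes independent draws from a distribution $\mathcal P$ on $\mathcal X$. If $\mathcal P$ can be sampled efficiently, this is ordinary replicability. If $\mathcal P$ is the marginal of $\mathcal D$, it is the semi-replicable model of Hopkins, Impagliazzo and Ye (2025).

**Corollary 4.2.** *Let $\mathcal H$ have VC dimension $d$, and let $\Lambda\ge1$. There is a proper $\rho$-replicable learner that uses*
$$\frac{d^2}{\alpha^2\rho^2}\,\mathrm{polylog}\frac{d\Lambda}{\alpha\beta}$$
*labeled examples and is $(\alpha,\beta)$-accurate whenever the marginal of $\mathcal D$ has density at most $\Lambda$ with respect to $\mathcal P$. With an ERM oracle, it runs in time polynomial in $d,\Lambda,1/\alpha,1/\rho$ and $\log(1/\beta)$.*

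*Proof.* Let $U$ consist of $m=O\big(\frac\Lambda\alpha(d\log\frac{2\Lambda}\alpha+\log\frac1\beta)\big)$ shared draws. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability at least $1-\beta$, any two hypotheses that agree on $U$ differ on a set of $\mathcal P$-measure at most $\alpha/\Lambda$. Their errors under $\mathcal D$ then differ by at most $\alpha$. Sauer's lemma gives $s=O(d\log m)$ for every $U$.

Use the learner of Theorem 4.1 with this $U$. It is replicable for every $U$ by Theorem 3.7. Its output agrees on $U$ with a hypothesis whose empirical error rate is within $\alpha/2$ of the minimum. By uniform convergence, that hypothesis has excess error at most $\alpha$ with probability at least $1-\beta$. Halving $\alpha$ and $\beta$ gives the claim. ∎

### 4.3 Mean Estimation

**Corollary 4.3.** *For distributions on $\mathbb R^d$ with covariance at most $\mathrm{Id}$, there is a polynomial-time $\rho$-replicable estimator that uses $n=O(d^2/(\alpha\rho)^2)$ samples and is within Euclidean distance $\alpha$ of the mean with probability at least $9/10$.*

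*Proof.* Let $\bar X$ be the sample mean, $\nu=\alpha/(10\sqrt d)$ and $\zeta=\rho/20$. Return $\nu\,\mathrm{Gauss}_\zeta(\bar X/\nu)$. Two runs disagree with probability at most $2\sqrt{2d/n}/\nu+\zeta$, which is at most $\rho$ for $n\ge(30d/(\alpha\rho))^2$. With an exact Gaussian, the mean squared error would be at most $d/n+\nu^2d\le\alpha^2/50$. The failure probability is therefore at most $1/50+\zeta<1/10$. ∎

## 5 A Matching Lower Bound

We now show that the dependence on $\log|\mathcal H|$, $\alpha$ and $\rho$ in Theorem 4.1 is jointly optimal in the worst case. The proof adapts the isoperimetric method of Hopkins et al. (2024) to excess error. The class is the set of all labelings of $[d]$, which has a separator of size $d$.

**Theorem 5.1.** *Let $d\ge256$ and $\alpha,\beta,\rho\le1/16$. A $\rho$-replicable learner for $\mathcal H=\{\pm1\}^{[d]}$ that is $(\alpha,\beta)$-accurate on every distribution needs $n\ge d^2/(2048\,\alpha\rho)^2$ examples.*

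*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\Phi$ and $\varphi$ be the one-dimensional Gaussian distribution function and density. For $\xi\in\mathbb R^d$, let $\mathcal D_\xi$ choose $x$ uniformly from $[d]$, with
$$\mathbb E[y\mid x=i]=t_i:=8\alpha(2\Phi(\xi_i)-1).$$

The excess error of $h$ is $\frac1d\sum_i\max\{0,-h(i)t_i\}$. Under $\gamma$, the summands are independent, lie in $[0,8\alpha]$ and have mean $2\alpha$. By Hoeffding's inequality, the set $G_h$ of those $\xi$ for which $h$ has excess error at most $\alpha$ satisfies $\gamma(G_h)\le e^{-d/32}$.

For a fixed seed $r$, let $f_h(\xi)$ be the probability that the learner outputs $h$ on a sample from $\mathcal D_\xi$. In any unit direction, the derivative of the sample's log-likelihood has variance at most
$$\frac nd\max_i\frac{(\partial t_i/\partial\xi_i)^2}{1-t_i^2}\le\frac{64\alpha^2n}d .$$
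By Cauchy–Schwarz, $f_h$ is $8\alpha\sqrt{n/d}$-Lipschitz.

Define the cells $C_h=\{\xi:f_h(\xi)>3/4\}$, and let $\delta=\sqrt d/(32\alpha\sqrt n)$. On the $\delta$-neighborhood of $C_h$ we have $f_h>1/2$, so these neighborhoods are disjoint. Outside all cells, two runs disagree with probability at least $1/4$. Hence
$$\mathbb E_r\,\gamma\Big(\mathbb R^d\setminus\bigcup_hC_h\Big)\le4\rho. \tag{7}$$

Accuracy gives $\mathbb E_r\sum_h\gamma(C_h\setminus G_h)\le4\beta/3$. Call a cell *small* if its measure is at most $2e^{-d/32}$. Any other cell has at least half of its measure outside $G_h$. The small cells therefore have expected total measure at least $1-4\rho-8\beta/3\ge1/2$.

Write the measure of a nonempty small cell as $\Phi(-x)$, with $x\ge0$. From $\Phi(-x)\ge\varphi(x+1)$ and $d\ge256$, we get $x\ge\sqrt d/8$. Let $\delta'=\min\{\delta,1\}$. By the Gaussian isoperimetric inequality (see Boucheron et al., 2013), the $\delta'$-neighborhood of the cell has measure at least $\Phi(-x+\delta')$. It thus exceeds the cell in measure by at least
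$$\delta'\varphi(x)\ge\delta'x\,\Phi(-x)\ge\frac{\delta'\sqrt d}8\,\gamma(C_h).$$
These added regions are disjoint and lie outside all cells. By (7), $\delta'\sqrt d/16\le4\rho$. This forces $\delta'=\delta\le64\rho/\sqrt d$, which is the claimed bound. ∎

## 6 Conclusion

For classes with small separators, an ERM oracle suffices to reach the worst-case sample complexity of replicable agnostic learning in polynomial time, up to polylogarithmic factors in the separator size. For mean estimation, polynomial time costs only a constant factor in samples.

Several questions remain. We have not optimized the running time or the factor $\log^{10}m$, and both are too large for practical use. Our analysis assumes an exact oracle, and it would be useful to know how much optimization error can be tolerated. Finally, Algorithm 1 relies on independence between subtrees. Which distributions with dependent coordinates admit efficient correlated sampling with a comparable guarantee?

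## A Further Related Work

**Replicability.** Correlated sampling links replicability to privacy and to other notions of stability (Ghazi et al., 2021; Bun et al., 2023; Kalavasis et al., 2023). These reductions are not efficient in general. Bun et al. (2023) show that, under cryptographic assumptions, no general efficient conversion from privacy to replicability exists. Kalavasis et al. (2024) convert pure private learners in time exponential in the representation dimension. Hopkins et al. (2024) obtain efficient algorithms by relaxing the model, for example by allowing preprocessing or adaptive sampling. Theorem 4.1 and Corollary 4.3 use a fixed sample size and no preprocessing.

**Oracle-Efficient Learning.** Perturbed leaders are a basic tool of online learning (Kalai and Vempala, 2005). The formula for the mean leader in Lemma 3.6 is standard in that literature (Abernethy et al., 2014). Neel et al. (2019) perturb on a separator to obtain private learners whose error is polynomial in its size. The closest precursor of our release operation is due to Block et al. (2024), who average perturbed empirical risk minimizers and add Gaussian noise, once, to obtain privacy. Our bound comes from iterating this operation under the schedule of Algorithm 2. The iteration is related to the proximal point method and to stochastic localization (Eldan, 2013). Okoroafor (2026) studies the analogous question of optimal sample complexity with an ERM oracle in multi-group learning.

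**Correlated Sampling.** Combining correlated sampling (Holenstein, 2007) with the Hellinger distance of product measures is the idea behind Raz (2008) and Barak et al. (2008). Kindler et al. (2008) used a squared-sine density to obtain a rounding scheme with Euclidean disagreement probability, which takes exponential time. We use the same profile on the logarithms of the weights. Unbiased threshold sampling appears in Duffield et al. (2005), and merging weighted lists along a tree appears in Lindsten et al. (2017). Liu et al. (2024) soften a shared-randomness selection rule in order to preserve privacy. The exponential race in the last step of Algorithm 1 is analyzed by Moulton and Jiang (2018). We know of no earlier polynomial-time sampler with the guarantee of Theorem 2.2.

## B Omitted Proof from Section 2

**Proof of Corollary 2.3.** Let $\lambda=\zeta/(4m)$ and $\delta_0=\zeta^2/(256m)$. Let $\bar g$ be a scalar standard Gaussian conditioned on having absolute value at most $\sqrt{2\ln(2/\delta_0)}$. Conditioning changes the law by at most $\delta_0$ in total variation, and hence by at most $\sqrt{\delta_0}$ in Hellinger distance.

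Let $P_i$ be the law of $\lfloor(x_i+\bar g)/\lambda\rfloor$. Its support size is bounded by a polynomial in $m$ and $1/\zeta$ that does not depend on $x$. Run Algorithm 1 with tolerance $\zeta/2$ to obtain $z$. Return $\lambda(z+u)$, where $u$ is uniform on $[0,1)^m$ and is part of the seed.

Replacing the Gaussian density $\varphi$ by its averages over intervals of length $\lambda$ changes it by at most $\lambda\int|\varphi'|\le\lambda$ in $L^1$. The output law is therefore within total variation distance $\zeta/2+m\delta_0+m\lambda\le\zeta$ of $N(x,\mathrm{Id})$.

Next,
$$\mathrm{Hel}^2\big(N(x_i,1),N(x_i',1)\big)=1-e^{-(x_i-x_i')^2/8}\le(x_i-x_i')^2/8 .$$
The triangle inequality and data processing give $\mathrm{Hel}(P_i,P_i')\le|x_i-x_i'|/\sqrt8+2\sqrt{\delta_0}$. By Theorem 2.2, the two outputs differ with probability at most
$$\sqrt2\,\|x-x'\|+8\sqrt{m\delta_0}+\zeta/2\le2\|x-x'\|+\zeta.\qquad∎$$
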